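# Matrix-Vector Complexity of Smooth Strongly Convex Optimization for Each Constraint Spectrum: Nearly Matching Bounds for Deterministic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many products with $A$ and $A^\top$ are needed to minimize a smooth strongly convex function subject to $Ax=b$ when the whole spectrum $\Sigma$ of $AA^\top$ is prescribed, and not only its condition number $\chi$. We consider deterministic methods in exact arithmetic and unrestricted primal dimension, an objective with condition number $\kappa\ge2$, and a sufficiently small relative accuracy $\varepsilon$. Put $N=\lceil\sqrt\kappa\ln(1/\varepsilon)\rceil$. Split $\Sigma$ into $N$ parts, count the conjugate gradient steps needed to halve the worst-case error on each part, and let $D_N(\Sigma)$ be the largest possible total. We prove that the complexity equals $D_N(\Sigma)$ up to one logarithmic factor. The logarithm involves $\kappa$, $\chi$, the number $m$ of constraints and the smallest relative gap between distinct eigenvalues. For $N\le m$, the upper bound is attained with $O(N)$ gradients by an inertial primal-dual method that stores all its dual search directions and knows only a bound on $\|A\|$. The main tool is an amortized bound for recycled conjugate gradients with adaptively chosen right-hand sides. For equally spaced eigenvalues $j/m$ and $N\le m$, the complexity is $\kappa^{1/4}\sqrt{\chi\ln(1/\varepsilon)}$ up to logarithmic factors, in place of the worst-case order $\sqrt{\kappa\chi}\ln(1/\varepsilon)$.

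**Keywords** Primal-dual algorithm · Oracle complexity · Linear equality constraints · Krylov subspace recycling

**Mathematics Subject Classification** 90C25 · 90C60 · 65F10

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and put $\kappa=L/\mu$. We study the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$

where $A:\mathbb R^n\to\mathbb R^m$ is linear and surjective. We scale the constraint so that $\|A\|\le1$. The eigenvalues of $AA^\top$, with multiplicities, form the list $\Sigma=(s_1\le\dots\le s_m)$. We write $\chi=1/s_1$, which is the condition number of $AA^\top$ when $\|A\|=1$.

Inertial primal-dual dynamics have produced many fast schemes for Problem (1); see [2–4]. Recently, Sun, Gao, He and Teo [1] studied the system

$$\ddot x+2\sqrt\mu\,\dot x+\nabla_x\mathcal L(z,\lambda)=0,\qquad \dot\lambda=\eta(t)\nabla_\lambda\mathcal L\big(z+\dot z/\sqrt\mu,\lambda\big),\qquad z=x+\beta\dot x,$$

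where $\mathcal L$ is the Lagrangian. With a geometrically growing scaling $\eta_k$, their implicit discretization converges linearly at a rate independent of $A$. The matrix enters through the subproblems instead. In the experiments of [1], rapid growth of $\eta_k$ makes these harder to solve and spoils the observed performance. This raises a question that an iteration count cannot answer: for a given $A$, what must the whole sequence of subproblems cost?

The worst case over all $A$ with a given $\chi$ is known. Building on [5, 6], Salim et al. [7] showed that $O(\sqrt\kappa\ln(1/\varepsilon))$ gradients and $O(\sqrt{\kappa\chi}\ln(1/\varepsilon))$ products suffice, and that both orders are optimal for linear-span methods. Their method needs a lower bound on $s_1$ and spends about $\sqrt\chi$ products per gradient. Later analyses, such as [8–10], also describe $A$ through its extreme singular values.

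For a single linear system, a much finer theory is available. The worst-case behavior of the conjugate gradient (CG) method is determined by polynomial approximation on the spectrum [11]. This explains the small effect of outlying eigenvalues [12] and superlinear convergence [13], and Krylov methods are essentially optimal among deterministic methods [14]. Block CG treats several right-hand sides known at once [15]. For right-hand sides that arrive one at a time, it is common to reuse earlier search directions [16–20]. The analyses of such recycling known to us bound one solve at a time, in terms of the quality of the recycled subspace.

In this paper we bound the total cost of recycling, and we show that no deterministic method for Problem (1) can do much better. For a finite list $\Gamma$ of positive numbers and $0<\tau<1$, define

$$d(\Gamma,\tau)=\min\{\deg p:\ p\text{ a real polynomial},\ p(0)=1,\ |p|\le\tau\text{ on }\Gamma\},\qquad d(\Gamma)=d(\Gamma,\tfrac12).$$

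By [11], $d(\Gamma,\tau)$ is the worst-case number of CG steps that reduce the energy-norm error by the factor $\tau$ on a matrix with spectrum $\Gamma$. The quantity governing Problem (1) is

$$D_N(\Sigma)=\max\Big\{\sum_{i=1}^N d(\Gamma_i):\ \Gamma_1,\dots,\Gamma_N\text{ are sublists of }\Sigma\text{ with disjoint index sets}\Big\}.\tag{2}$$

Empty sublists are allowed and contribute zero. We also use the relative gap $\nu(\Sigma)=\min\{1-s_i/s_j:s_i<s_j\}$, with $\nu(\Sigma)=1$ if all eigenvalues coincide. Our contributions are the following.

- **The linear algebra level.** Recycled CG reduces $N$ adaptively chosen residuals by a factor $\delta$ each in $O\big(D_N(\Sigma)\log\frac{2m\chi}{\delta\nu(\Sigma)}\big)$ steps in total (Theorem 3.1). The procedure is classical; the amortized bound is, to our knowledge, new.

- **The optimization level.** Let $\kappa\ge2$, let $\varepsilon$ be small enough for (12) below, and put $N=\lceil\sqrt\kappa\ln(1/\varepsilon)\rceil$. For every $\Sigma$, the number of products that deterministic methods need in unrestricted dimension lies between
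$$\frac1{60}D_N(\Sigma)\qquad\text{and}\qquad C\,D_N(\Sigma)\log\frac{2m\kappa\chi}{\nu(\Sigma)}$$
(Theorem 5.2). The lower bound allows the method to know $\Sigma$ and to use arbitrarily many gradients. For $N\le m$, the upper bound is attained with $8N$ gradients and no knowledge of $\Sigma$.

Two consequences describe the result concretely, each up to logarithmic factors. First, for $N\le m$, the smallest eigenvalue in the bound of [7] can always be replaced by the $N$-th smallest. Second, if the eigenvalues are simple, Problem (1) costs as much as **one** worst-case CG solve with $AA^\top$ to accuracy $\varepsilon^{\sqrt\kappa}$. These are counts of oracle calls in exact arithmetic. Our method stores all search directions, and on worst-case spectra its guarantee exceeds that of [7] by a logarithmic factor.

Section 2 fixes the model and collects facts about polynomials. Section 3 analyzes recycled CG, and Section 4 builds the primal-dual algorithm on it. Section 5 proves the lower bound and the main theorem. Section 6 works out two examples.

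## 2 Preliminaries

Throughout, $\log$ has base two, $C$ and $c$ are positive absolute constants, and $\#$ counts entries of a list with multiplicity. We write $W=AA^\top$ and $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$, and $x^*$ denotes the solution of Problem (1).

Fix $\mu,L,R>0$ with $\mu\le L$. Let $\mathcal P(\Sigma)$ consist of all instances of Problem (1), in any dimension $n$, such that $W$ has spectrum $\Sigma$ and

$$\|x^*\|\le R,\qquad\|\nabla f(0)\|\le LR.$$

A deterministic method is given $n,b,\mu,L,R,\varepsilon$ and $\Sigma$. It may call the oracles

$$x\mapsto(f(x),\nabla f(x)),\qquad x\mapsto Ax,\qquad y\mapsto A^\top y$$

at arbitrary points. A call to either of the last two is a *product*. The complexity $\mathcal C(\Sigma,\kappa,\varepsilon)$ is the least $T$ with the following property: for some finite $Q$, a deterministic method returns $x$ with $\|x-x^*\|\le\varepsilon R$ on every instance of $\mathcal P(\Sigma)$, using at most $Q$ calls of which at most $T$ are products.

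**Lemma 2.1** (see [12, 23]).

(i) If $0<\underline s\le\bar s$ and $h\ge1$ is an integer, there is a polynomial $p$ of degree at most $h$ with $p(0)=1$ and $|p|\le2\exp(-2h\sqrt{\underline s/\bar s})$ on $[\underline s,\bar s]$.

(ii) If two symmetric matrices differ by a matrix of rank $k$, their numbers of eigenvalues in any interval differ by at most $k$.

A nonempty list satisfies $1\le d(\Gamma)\le\#\Gamma$. Hence $D_N$ is nondecreasing in $N$, and for integers $j\ge1$,

$$\min\{N,m\}\le D_N(\Sigma)\le\min\{m,\,Nd(\Sigma)\},\qquad D_{jN}(\Sigma)\le jD_N(\Sigma).\tag{3}$$

Lemma 2.1(i) gives $d(\Sigma)\le\lceil\sqrt\chi\rceil$.

For a nonempty finite set $\Gamma$ of distinct positive numbers, put

$$\ell_\gamma=\prod_{\gamma'\in\Gamma\setminus\{\gamma\}}\Big(1-\frac\gamma{\gamma'}\Big)^{-1},\qquad\Lambda(\Gamma)=\sum_{\gamma\in\Gamma}|\ell_\gamma|.$$

Lagrange interpolation gives $p(0)=\sum_\gamma\ell_\gamma p(\gamma)$ whenever $\deg p<\#\Gamma$. Therefore

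$$\Lambda(\Gamma)=\max\{|p(0)|:\ \deg p<\#\Gamma,\ |p|\le1\text{ on }\Gamma\}\ge1.\tag{4}$$

**Lemma 2.2.**

(i) Every nonempty list $\Gamma$ contains a set $\Gamma_0$ of exactly $d(\Gamma,\tau)$ distinct numbers with $\Lambda(\Gamma_0)<1/\tau$.

(ii) For a set $\Gamma$ of distinct numbers and $h>0$, we have $\#\Gamma\le d(\Gamma,2^{-h})\big(1+h^{-1}\log\Lambda(\Gamma)\big)$.

(iii) For such a set and all $x,\nu>0$, we have $\prod_{\gamma\in\Gamma}\max\{|1-x/\gamma|,\nu\}\ge\nu/\Lambda(\Gamma)$.

*Proof.* (i) Let $k=d(\Gamma,\tau)$. The polynomials of degree less than $k$ with $p(0)=1$ form an affine space of dimension $k-1$. Its convex subsets $\{p:|p(\gamma)|\le\tau\}$, $\gamma\in\Gamma$, have empty intersection. By Helly's theorem, so do at most $k$ of them. These involve exactly $k$ distinct points, since some admissible $p$ vanishes on any $k-1$ points. Now use (4).

(ii) Let $p$ attain $d(\Gamma,2^{-h})$ and put $j=\lfloor h^{-1}\log\Lambda(\Gamma)\rfloor+1$. The polynomial $2^{hj}p^j$ is bounded by one on $\Gamma$ and exceeds $\Lambda(\Gamma)$ at zero. By (4), its degree is at least $\#\Gamma$.

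(iii) By continuity we may assume $x\notin\Gamma$. Partial fractions give

$$\prod_{\gamma\in\Gamma}(1-x/\gamma)^{-1}=\sum_{\gamma\in\Gamma}\frac{\ell_\gamma}{1-x/\gamma}.$$

If $\gamma_0$ minimizes $|1-x/\gamma|$, it follows that $\prod_{\gamma\ne\gamma_0}|1-x/\gamma|\ge1/\Lambda(\Gamma)$. The remaining factor in the claimed product is at least $\nu$. ∎

The next lemma realizes a set with small $\Lambda$ as a chain of constraints whose kernel vector is large at both ends. It is a form of the reconstruction of a persymmetric Jacobi matrix from its spectrum [24], and it is proved in the Appendix.

**Lemma 2.3.** Let $\Gamma$ consist of $k\ge1$ distinct positive numbers. There is a matrix $G$ with rows $1,\dots,k$ and columns $0,\dots,k$ such that:

- row $j$ is supported in columns $j-1$ and $j$;
- $GG^\top$ has spectrum $\Gamma$;
- $\ker G$ is spanned by a vector $v$ with $v_0=v_k=1$ and $\|v\|^2=1+\Lambda(\Gamma)$.

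## 3 The Recycled Conjugate Gradient Approach

In this section, we bound the total work needed for a sequence of systems $Wy=w$. The procedure is augmented CG in which every earlier direction is kept [17–19].

> **Algorithm 1: Recycled Conjugate Gradients**
>
> **State**, kept between calls: a subspace $V\subseteq\mathbb R^m$, initially $\{0\}$; a $W$-orthonormal basis $(p_j)$ of $V$; and the vectors $A^\top p_j$ and $Wp_j$.
>
> **Input:** $w\in\mathbb R^m$ and a tolerance $\tau>0$.
>
> **Step 1:** Set $y=\sum_j\langle p_j,w\rangle p_j$ and $r=w-Wy$.
>
> **Step 2:** If $\|r\|\le\tau$, return $y$ and $A^\top y$.
>
> **Step 3:** Compute $A^\top r$ and $Wr$. Normalize $r-\sum_j\langle Wp_j,r\rangle p_j$ in the $W$-norm, append it to the basis, and go to Step 1.

We call an execution of Step 3 an *enlargement*. It costs two products, and the other steps use only stored vectors. Step 1 produces the unique $y\in V$ with $r\perp V$. Each enlargement therefore increases $\dim V$ by one.

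Consider $N$ consecutive calls with arbitrary, possibly adaptive, inputs. Suppose that for some $\delta\in(0,1]$,

$$\tau\ge\delta\|r_0\|\quad\text{in every call, where }r_0\text{ is the first residual of that call.}\tag{5}$$

Let $k_i$ be the number of enlargements in call $i$, and let $t=\sum_ik_i\le m$.

**Proposition 3.1.** Assume (5). For each call with $k_i\ge1$ there is a set $\Theta_i\subset[s_1,s_m]$ of $k_i$ distinct numbers with

$$\Lambda(\Theta_i)\le\sqrt m/\delta.\tag{6}$$

Moreover, the list $\Theta$ obtained by joining these sets satisfies

$$\#(\Theta\cap I)\le\#(\Sigma\cap I)+2N\quad\text{for every interval }I.\tag{7}$$

*Proof.* Let $V_i$ be the subspace after call $i$, with $V_0=\{0\}$. Let $\Pi_i$ be the orthogonal projector onto $A^\top V_i$, and put $S_i=A(I-\Pi_i)A^\top$. Then $S_0=W$ and

$$\langle S_iy,y\rangle=\min_{v\in V_i}\|A^\top(y+v)\|^2.\tag{8}$$

Thus $S_i$ vanishes on $V_i$, and its eigenvalues on $V_i^\perp$ lie in $[s_1,s_m]$.

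Fix a call $i$ with $k=k_i\ge1$, and write $S=S_{i-1}$. Its residuals $r_0,\dots,r_{k-1}$ are mutually orthogonal and orthogonal to $V_{i-1}$. By (5), each has norm at least $\delta\|r_0\|$. Put $U^l=\operatorname{span}\{r_0,\dots,r_{l-1}\}$ and $y^\circ=W^{-1}w$.

After $l$ enlargements, $y=v+u$ with $v\in V_{i-1}$ and $u\in U^l$. The vector $A^\top(y^\circ-y)$ is orthogonal to $A^\top V_{i-1}$, so it equals $(I-\Pi_{i-1})A^\top(y^\circ-u)$. Hence

$$r_l=S(y^\circ-u)=r_0-Su.$$

By induction, $U^l=\operatorname{span}\{r_0,Sr_0,\dots,S^{l-1}r_0\}$ and $r_l=P_l(S)r_0$, where $\deg P_l\le l$ and $P_l(0)=1$. Since the residuals are linearly independent, $P_0,\dots,P_{k-1}$ form a basis of the polynomials of degree less than $k$.

Let $J_i$ be the compression of $S$ to $U^k$, and let $\Theta_i\subset[s_1,s_m]$ be its spectrum. For $\deg p<k$ we have $p(J_i)r_0=p(S)r_0$. In particular $r_0$ is cyclic for $J_i$, so the eigenvalues are distinct. If $p=\sum_la_lP_l$ satisfies $|p|\le1$ on $\Theta_i$, then

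$$\|r_0\|^2\ge\|p(J_i)r_0\|^2=\sum_la_l^2\|r_l\|^2\ge\frac{\delta^2\|r_0\|^2}{k}\Big(\sum_la_l\Big)^2=\frac{\delta^2\|r_0\|^2}{k}\,p(0)^2.$$

Together with (4), this gives (6).

It remains to prove (7). On $V_{i-1}^\perp=U^k\oplus V_i^\perp$, write

$$S_{i-1}=\begin{pmatrix}J_i&B^\top\\B&H\end{pmatrix}.$$

Since $SU^{k-1}\subseteq U^k$, the block $B$ has rank at most one. By (8), the restriction of $S_i$ to $V_i^\perp$ is $H-BJ_i^{-1}B^\top$. Extending $J_i$ by zero, we obtain

$$S_{i-1}-J_i-S_i=\begin{pmatrix}0&B^\top\\B&BJ_i^{-1}B^\top\end{pmatrix},$$

which has rank at most two. Summing over the calls shows that $W$ differs from $\sum_iJ_i+S_N$ by a matrix of rank at most $2N$. The latter sum is block diagonal, so its spectrum contains the list $\Theta$. Lemma 2.1(ii) now yields (7). ∎

The sets $\Theta_i$ need not consist of eigenvalues of $W$. The next proposition replaces them by disjoint sublists of the spectrum. To cover tightly clustered spectra as well, we call a positive list $\Sigma'=(s_1',\dots,s_m')$ a *stretching* of $\Sigma$ if $s_j'/s_j$ is nondecreasing in $j$. The choice $\Sigma'=\Sigma$ is allowed.

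**Proposition 3.2.** Let $\Sigma'$ be a stretching of $\Sigma$ and put $\nu=\nu(\Sigma')$. Let $\Theta$ be a list of $t\le m$ numbers in $[s_1,s_m]$ that satisfies (7) and repeats no value more than $N$ times. Suppose that, for some $\omega\ge1$,

$$\prod_{\theta\in\Theta}\max\{|1-x/\theta|,\nu\}\ge\omega^{-N}\quad\text{for all }x>0.\tag{9}$$

Then $t\le16\,D_N(\Sigma')\log(2m\chi\omega/\nu)$.

*Proof.* Put $K=4N$ and $q=\lfloor t/K\rfloor$. If $N\ge m$ or $q=0$, the claim follows from (3). Assume therefore that $N<m$ and $q\ge1$.

Sort $\Theta$ increasingly and divide it into $q$ consecutive cells of $K$ entries, followed by a remainder of fewer than $K$ entries. Let $I_j$ be the closed interval spanned by the first $3N$ entries of cell $j$. These intervals are disjoint, since otherwise some value would occur at least $N+2$ times. By (7), each contains at least $N$ entries of $\Sigma$. We can thus form $N$ sublists of $\Sigma$ with disjoint index sets, each having one entry in every $I_j$.

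Let $\gamma_1<\dots<\gamma_q$ be one of these sublists, and let $\Gamma'=\{\gamma_1'<\dots<\gamma_q'\}$ be the corresponding sublist of $\Sigma'$. Fix $j$ and define

$$\phi(s)=\log\max\{|1-\gamma_j/s|,\nu\}.$$

This function is nonincreasing on $(0,\gamma_j]$ and nondecreasing on $[\gamma_j,\infty)$. On $[s_1,s_m]$ it satisfies $\log\nu\le\phi\le\log\chi$.

For $l\ge j+2$, cell $l-1$ lies in $[\gamma_j,\gamma_l]$, so the sum of $\phi$ over that cell is at most $K\phi(\gamma_l)$. For $l\le j-2$, the same holds for cell $l+1$. These comparisons use every cell once, apart from cells $1$, $j$, $q$ and the remainder. At most $4K$ entries are omitted, so (9) gives

$$K\sum_{|l-j|\ge2}\phi(\gamma_l)\ge-N\log\omega-4K\log\chi.$$

Stretching moves ratios away from one. Hence $\log|1-\gamma_j'/\gamma_l'|\ge\phi(\gamma_l)$ for $l\ne j$. Including the at most two indices $l=j\pm1$, we obtain

$$\sum_{l\ne j}\log|1-\gamma_j'/\gamma_l'|\ge-\tfrac14\log\omega-4\log\chi+2\log\nu.$$

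Since $j$ was arbitrary, $\Lambda(\Gamma')\le\Lambda_0:=m\,\omega^{1/4}\chi^4\nu^{-2}$.

Lemma 2.2(ii) gives $q\le d(\Gamma')(1+\log\Lambda_0)$. Summing over the $N$ sublists yields $Nq\le D_N(\Sigma')(1+\log\Lambda_0)$. Finally $N\le D_N(\Sigma')$, so

$$t<4N(q+1)\le4D_N(\Sigma')(2+\log\Lambda_0)\le16D_N(\Sigma')\log\frac{2m\chi\omega}\nu.\qquad∎$$

**Theorem 3.1.** Suppose that $N$ calls of Algorithm 1 satisfy (5), and let $t$ be the total number of enlargements.

(i) For every stretching $\Sigma'$ of $\Sigma$,
$$t\le32\,D_N(\Sigma')\log\frac{2m\chi}{\delta\,\nu(\Sigma')}.$$

(ii) Let $0<\underline s\le\bar s$, $n_-=\#\{j:s_j<\underline s\}$ and $n_+=\#\{j:s_j>\bar s\}$. Then
$$t\le n_++7\sqrt{\bar s/\underline s}\,(n_-+N)\log\frac{2m\chi}\delta.$$

*Proof.* (i) The list $\Theta$ of Proposition 3.1 repeats no value more than $N$ times. By (6) and Lemma 2.2(iii), it satisfies (9) with $\omega=\sqrt m/(\delta\nu(\Sigma'))$. Apply Proposition 3.2.

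(ii) We use the outlier argument of [12] on each $\Theta_i$. Let $k_i^-$ and $k_i^+$ count its points below $\underline s$ and above $\bar s$. Multiply the polynomial of Lemma 2.1(i) by $1-x/\theta$ for each such point $\theta$. The product equals one at zero, and its modulus on $\Theta_i$ is at most $2\chi^{k_i^-}\exp(-2h\sqrt{\underline s/\bar s})$.

Choose the least $h$ for which this is smaller than $\delta/\sqrt m$. By (4) and (6), the degree of the product is at least $k_i$. Thus

$$k_i\le k_i^++k_i^-+1+\tfrac12\sqrt{\bar s/\underline s}\,(k_i^-+1)\log\frac{2m\chi}\delta.$$

By (7), $\sum_ik_i^\pm\le n_\pm+2N$. Summation gives the claim. ∎

For simple spectra, $N$ solves of fixed accuracy are comparable to one solve of accuracy $2^{-N}$.

**Corollary 3.1.** If the entries of $\Sigma$ are distinct and $\nu=\nu(\Sigma)$, then

$$D_N(\Sigma)\le d(\Sigma,2^{-N})\log\frac{4m}\nu,\qquad d(\Sigma,2^{-N})\le32\,D_N(\Sigma)\log\frac{2m\chi}\nu.$$

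*Proof.* By Lemma 2.2(i), there are at most $N$ disjoint sets $\Gamma_i\subseteq\Sigma$ with $\Lambda(\Gamma_i)<2$ whose union $\Gamma$ has $D_N(\Sigma)$ points. For $\gamma\in\Gamma$, Lemma 2.2(iii) gives

$$\prod_{\gamma'\in\Gamma\setminus\{\gamma\}}|1-\gamma/\gamma'|\ge\prod_{\gamma'\in\Gamma}\max\{|1-\gamma/\gamma'|,\nu\}\ge(\nu/2)^N.$$

Hence $\Lambda(\Gamma)\le m(2/\nu)^N$, and Lemma 2.2(ii) with $h=N$ proves the first inequality.

For the second, Lemma 2.2(i) provides a set $\Theta\subseteq\Sigma$ of $d(\Sigma,2^{-N})$ points with $\Lambda(\Theta)<2^N$. It satisfies (7), and it satisfies (9) with $\omega=2/\nu$. Apply Proposition 3.2. ∎

## 4 An Inertial Primal-Dual Algorithm with Recycling

In this section, we use Algorithm 1 for the dual update. As in [1], the gradient is evaluated at an extrapolated point and the scaling $\eta_k$ grows geometrically. Here the gradient step is explicit, and $1/\eta_k$ serves as a feasibility tolerance.

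> **Algorithm 2: Inertial Primal-Dual Algorithm with Recycling**
>
> **Initialization:** Set $x_{-1}=x_0=0$, $\alpha=1/\sqrt\kappa$, $\beta=\frac{1-\alpha}{1+\alpha}$, $\rho=1-\frac\alpha4$ and $\eta_k=\rho^{-k}/R$.
>
> **For** $k=0,1,2,\dots$
>
> **Step 1:** Compute $z_k=x_k+\beta(x_k-x_{k-1})$ and $u_k=z_k-\frac1L\nabla f(z_k)$.
>
> **Step 2:** Call Algorithm 1 with $w=Au_k-b$ and $\tau=1/\eta_{k+1}$. Denote its output by $y_{k+1}$, and set $\lambda_{k+1}=Ly_{k+1}$.
>
> **Step 3:** Set $x_{k+1}=u_k-A^\top y_{k+1}=z_k-\frac1L\nabla_x\mathcal L(z_k,\lambda_{k+1})$.

The outer iteration is Nesterov's method [21] with inexact projections. Estimates of the following kind are known [22]; we include a proof to fix the constants.

**Proposition 4.1.** On every instance of $\mathcal P(\Sigma)$ and for all $k\ge-1$,

$$\|Ax_k-b\|\le R\rho^k,\qquad\|x_k-x^*\|\le24\kappa\sqrt\chi\,R\rho^k.$$

*Proof.* For $k\le0$ both bounds follow from $\|x^*\|\le R$ and $\|A\|\le1$. For $k\ge1$ the first bound is the stopping test of Algorithm 1.

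Let $X=\{x:Ax=b\}$. Denote projection onto $X$ by a hat, and let $P$ be the orthogonal projector onto $\ker A$. Then $\|x-\hat x\|\le\sqrt\chi\,\|Ax-b\|$. For $x,x'\in X$, define

$$\mathcal E(x,x')=f(x)-f(x^*)+\frac\mu2\Big\|x'+\frac{x-x'}\alpha-x^*\Big\|^2,\qquad E_k=\mathcal E(\hat x_k,\hat x_{k-1}).$$

We first consider an exact step. Put $x=\hat x_k$, $z=\hat z_k$, $g=P\nabla f(z)$ and $x^+=z-g/L$. Put also $v=\hat x_{k-1}+(x-\hat x_{k-1})/\alpha$ and $v^+=x+(x^+-x)/\alpha$. Then

$$(1+\alpha)z=x+\alpha v,\qquad v^+=(1-\alpha)v+\alpha z-\frac\alpha\mu g.$$

Smoothness and strong convexity give, for all $u\in X$,

$$f(x^+)\le f(u)+\langle g,z-u\rangle-\frac{\|g\|^2}{2L}-\frac\mu2\|z-u\|^2.$$

Convexity of the squared norm gives

$$\frac\mu2\|v^+-x^*\|^2\le\frac{(1-\alpha)\mu}2\|v-x^*\|^2+\frac{\alpha\mu}2\|z-x^*\|^2-\alpha\langle g,(1-\alpha)v+\alpha z-x^*\rangle+\frac{\|g\|^2}{2L}.$$

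Add to this the preceding inequality at $u=x$ and at $u=x^*$, with weights $1-\alpha$ and $\alpha$. The terms containing $g$ cancel, and we obtain $\mathcal E(x^+,x)\le(1-\alpha)E_k$.

The actual step is $\hat x_{k+1}=z-P\nabla f(z_k)/L$. Since $\rho\ge3/4$,

$$\|\hat x_{k+1}-x^+\|\le\|z_k-\hat z_k\|\le\sqrt\chi\,R\,(2\rho^k+\rho^{k-1})\le4\sqrt\chi\,R\rho^k.$$

On $X$ we have $\|P\nabla f\|^2\le2L(f-f(x^*))$, so $\sqrt{f-f(x^*)}$ is $\sqrt{L/2}$-Lipschitz there. Consequently $\sqrt{\mathcal E(\cdot,x)}$ is $\sqrt L$-Lipschitz, and

$$\sqrt{E_{k+1}}\le(1-\alpha/2)\sqrt{E_k}+4\sqrt{L\chi}\,R\rho^k.$$

As $E_0\le LR^2$, induction gives $\sqrt{E_k}\le16\sqrt{L\kappa\chi}\,R\rho^k$. The claim follows from $\|x_k-x^*\|\le\sqrt{2E_k/\mu}+\sqrt\chi\,R\rho^k$. ∎

**Theorem 4.1.** Let $0<\varepsilon\le(24\kappa\sqrt\chi)^{-1}$ and $N=\lceil\sqrt\kappa\ln(1/\varepsilon)\rceil\le m$. On every instance of $\mathcal P(\Sigma)$, Algorithm 2 satisfies $\|x_{8N}-x^*\|\le\varepsilon R$. It uses $8N$ gradients, and its number $T$ of products satisfies

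$$T\le C\,D_N(\Sigma')\log\frac{2m\kappa\chi}{\nu(\Sigma')}\quad\text{for every stretching }\Sigma'\text{ of }\Sigma.\tag{10}$$

With the notation of Theorem 3.1(ii), it also satisfies

$$T\le2n_++C\sqrt{\bar s/\underline s}\,(n_-+N)\log(2m\kappa\chi).\tag{11}$$

*Proof.* The accuracy follows from Proposition 4.1 and $\rho^{8N}\le\varepsilon^2$.

We now verify (5). In iteration $k$, the right-hand side is $w=A(u_k-x^*)$. The first vector $y$ formed by Algorithm 1 therefore minimizes $\|u_k-x^*-A^\top y\|$ over $V$. For $k\ge1$ we have $y_k\in V$ and $A^\top y_k=u_{k-1}-x_k$. Since $\|A\|\le1$ and $I-\nabla f/L$ is nonexpansive,

$$\|r_0\|\le\|u_k-u_{k-1}\|+\|x_k-x^*\|\le\|z_k-z_{k-1}\|+\|x_k-x^*\|.$$

Put $M=24\kappa\sqrt\chi\,R$. Proposition 4.1 gives $\|z_j-x^*\|\le\frac{10}3M\rho^j$, and hence $\|r_0\|\le9M\rho^k$. This also holds for $k=0$, where $\|r_0\|\le\|u_0-x^*\|\le2R$.

The tolerance is at least $\frac34R\rho^k$, so (5) holds with $\delta=(288\kappa\sqrt\chi)^{-1}$. Since $T=8N+2t$, both bounds follow from Theorem 3.1 for $8N$ calls, together with (3). ∎

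*Remark 4.1.*

(i) Taking $\underline s=s_N$ and $\bar s=1$ in (11) gives $T\le CN s_N^{-1/2}\log(2m\kappa\chi)$. The bound of [7] is $O(Ns_1^{-1/2})$.

(ii) Removing the smallest term in (2) shows that $D_k(\Sigma)/k$ is nonincreasing in $k$. Thus the bound on the average number of products per iteration does not grow, although $\eta_k$ grows geometrically.

(iii) If $A$ is not surjective but the constraint is feasible, all dual vectors remain in the range of $A$. Theorem 4.1 then holds with $m=\operatorname{rank}A$ and with $\Sigma$ the list of positive eigenvalues.

## 5 The Lower Complexity Bound

In this section, we show that $D_N(\Sigma)$ cannot be avoided. The objective is Nesterov's chain [21]. Placing a slow constraint between consecutive terms of the chain follows [5, 7], and the rotation argument follows [14]. Our construction builds each link from its own part of the prescribed spectrum.

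**Theorem 5.1.** Let $\kappa\ge2$, $0<\varepsilon\le1/\kappa$ and $\sqrt\kappa\ln(1/\varepsilon)\ge30$. Put $N=\lceil\sqrt\kappa\ln(1/\varepsilon)\rceil$. Then, for every $\Sigma$,

$$\mathcal C(\Sigma,\kappa,\varepsilon)\ge\frac1{60}D_N(\Sigma).$$

The bound holds already for quadratic $f$ and $b=0$.

*Proof.* Put $N_0=\lfloor\sqrt\kappa\ln(1/\varepsilon)/30\rfloor\ge1$ and $D=D_{N_0}(\Sigma)$. Since $N\le60N_0$, (3) gives $D\ge D_N(\Sigma)/60$. Consider a method that makes at most $Q$ calls, of which at most $D-1$ are products. We find an instance in dimension $n=2m+Q+2$ on which it fails.

*The instance.* By Lemma 2.2(i), there are disjoint nonempty sublists $\Gamma_1,\dots,\Gamma_M$, with $M\le\min\{N_0,m\}$, such that $\Gamma_i$ has $k_i$ distinct entries, $\Lambda(\Gamma_i)<2$ and $\sum_ik_i=D$. Let $G_i$ and $v^i$ be given by Lemma 2.3.

We use the following primal coordinates, in this order:

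- the blocks $x^i=(x^i_0,\dots,x^i_{k_i})$ for $i=1,\dots,M$;
- one terminal coordinate $x_0^{M+1}$;
- one coordinate $x_s$ for each unused entry $s$ of $\Sigma$;
- the remaining spare coordinates, of which there are at least $Q+1$.

The constraints are $G_ix^i=0$ for $i=1,\dots,M$, followed by $\sqrt s\,x_s=0$ for the unused entries. Thus $AA^\top$ has spectrum exactly $\Sigma$. With $\xi_0=R/\sqrt\kappa$, define

$$f(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\Big[(x_0^1-\xi_0)^2+\sum_{i=1}^M(x_0^{i+1}-x^i_{k_i})^2\Big].$$

The squares in brackets involve disjoint sets of coordinates, so $\mu I\preceq\nabla^2f\preceq LI$. Moreover $\|\nabla f(0)\|\le LR$, and $\frac\mu2\|x^*\|^2\le f(0)$ gives $\|x^*\|\le R$. The instance and all its rotations belong to $\mathcal P(\Sigma)$.

*The terminal coordinate of the solution.* Feasibility means $x^i=\xi_iv^i$ and $x_s=0$. Write $\xi_{M+1}=x_0^{M+1}$ and set $\xi_{M+2}=\xi_{M+1}$. The optimality conditions are

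$$\xi_{i-1}-\xi_i=a_i\xi_i+(\xi_i-\xi_{i+1}),\qquad i=1,\dots,M+1,$$

where $a_i=2\|v^i\|^2/(\kappa-1)$ for $i\le M$ and $a_{M+1}=2/(\kappa-1)$. Since $\|v^i\|^2<3$, we have $0<a_i\le a:=12/\kappa$.

Backward recursion shows that every $\xi_i$ is a positive multiple of $\xi_{M+1}$. As $\xi_0>0$, all are positive. The ratios $\pi_i=(\xi_{i-1}-\xi_i)/\xi_i$ satisfy

$$\pi_{M+2}=0,\qquad\pi_i=a_i+\frac{\pi_{i+1}}{1+\pi_{i+1}}.$$

The number $\pi=a+\sqrt a$ obeys $a+\pi/(1+\pi)\le\pi$, so $\pi_i\le\pi$ for all $i$. Also $1+\pi\le e^{2\sqrt a}\le e^{7/\sqrt\kappa}$. Using $M+1\le2N_0$ and $\varepsilon\le1/\kappa$, we find

$$\xi_{M+1}\ge\xi_0e^{-14N_0/\sqrt\kappa}\ge R\,\varepsilon^{1/2}\varepsilon^{7/15}>\varepsilon R.$$

*The resisting oracle.* For $0\le j\le D$, let $Y_j$ be spanned by the first $j$ dual coordinates. For $0\le j<D$, let $X_j$ be spanned by the primal coordinates up to and including the left one of the two columns of row $j+1$. This column is never the last one of a block. Hence

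$$\nabla f(X_j)\subseteq X_j,\qquad AX_j\subseteq Y_{j+1},\qquad A^\top Y_j\subseteq X_j.$$

We run the method on the objective $f\circ U^\top$ and the matrix $OAU^\top$, constructing the orthogonal maps $U$ and $O$ as the run proceeds. After $j$ products, $U$ is defined on $X_j\oplus Z$, where $Z$ is spanned by the spare coordinates used so far, and $O$ is defined on $Y_j$. Initially $Z=\{0\}$ and $U$ is any isometry on $X_0$. Queries are handled as follows.

1. If a primal query has a nonzero component orthogonal to $U(X_j\oplus Z)$, we map a new spare coordinate to the direction of that component. The query then lies in $U(X_j\oplus Z)$. Its function value and gradient are determined by the part of $U$ already defined.
2. For a product with the constraint matrix, we first apply rule 1. We then extend $O$ to $Y_{j+1}$ and $U$ to $X_{j+1}\oplus Z$ isometrically, in any way. The answer is determined because $A(X_j\oplus Z)\subseteq Y_{j+1}$.
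3. For a product with its transpose, we extend $O$ so that $OY_{j+1}$ contains the query, and extend $U$ to $X_{j+1}\oplus Z$. The answer is determined because $A^\top Y_{j+1}\subseteq X_{j+1}$.

Each product increases $j$ by one, so $j\le D-1$ throughout. We treat the output as one more primal query and then complete $U$ and $O$ to orthogonal maps. All answers are correct for the resulting instance.

The output lies in $U(X_{D-1}\oplus Z)$, which is orthogonal to the image of the terminal coordinate. Its distance to the solution is therefore at least $\xi_{M+1}>\varepsilon R$. ∎

We can now state the main result. Assume that

$$\kappa\ge2,\qquad0<\varepsilon\le\frac1{24\kappa\sqrt\chi},\qquad\sqrt\kappa\ln(1/\varepsilon)\ge30,\tag{12}$$

and put $N=\lceil\sqrt\kappa\ln(1/\varepsilon)\rceil$.

**Theorem 5.2.** For every spectrum $\Sigma$ and all $\kappa,\varepsilon$ satisfying (12), the deterministic complexity obeys

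$$\frac1{60}D_N(\Sigma)\le\mathcal C(\Sigma,\kappa,\varepsilon)\le C\,D_N(\Sigma)\log\frac{2m\kappa\chi}{\nu(\Sigma)}.$$

If $N\le m$, Algorithm 2 attains the upper bound with $8N$ gradients and without using $\Sigma$.

*Proof.* The lower bound is Theorem 5.1. For $N\le m$, the upper bound is (10) with $\Sigma'=\Sigma$. For $N>m$, we have $D_N(\Sigma)=m$, and $m$ products with $A^\top$ determine $A$. Algorithm 2 can then be run without further products. ∎

**Corollary 5.1.** Assume (12).

(i) If the eigenvalues are simple and $\ell=\log(2m\kappa\chi/\nu(\Sigma))$, then
$$c\,\ell^{-1}\,d\big(\Sigma,\varepsilon^{\sqrt\kappa}\big)\le\mathcal C(\Sigma,\kappa,\varepsilon)\le C\,\ell^2\,d\big(\Sigma,\varepsilon^{\sqrt\kappa}\big).$$

(ii) Let $N\le m$ and $0<\zeta\le1/2$. There is a spectrum $\Sigma'$ with $(1-\zeta)s_j\le s_j'\le s_j$ such that, on every instance of $\mathcal P(\Sigma)$, Algorithm 2 reaches accuracy $\varepsilon R$ with at most
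$$C\,\mathcal C(\Sigma',\kappa,\varepsilon)\log\frac{2m\kappa\chi}\zeta$$
products.

*Proof.* (i) We have $2^{-2N}\le\varepsilon^{\sqrt\kappa}\le2^{-N}$. Squaring a polynomial shows that $d(\Sigma,\varepsilon^{\sqrt\kappa})$ lies between $d(\Sigma,2^{-N})$ and twice that number. Combine Corollary 3.1 with Theorem 5.2.

(ii) The list $s_j'=s_j(1-\zeta/m)^{m-j}$ is a stretching of $\Sigma$ with $\nu(\Sigma')\ge\zeta/m$. Combine (10) with Theorem 5.1 for $\Sigma'$. ∎

*Remark 5.1.* The logarithm in Theorem 5.2 is large if two distinct eigenvalues are extremely close. Corollary 5.1(ii) and estimate (11) do not involve the gap.

## 6 Examples

In this section, we evaluate the bounds for two families of spectra. We assume (12) and $N\le m$.

**Example 6.1 (Power-law spectra).** Fix $p\ge1$ and let $s_j=(j/m)^{2/p}$. This is the growth law of the eigenvalues of a discrete Laplacian in $p$ space dimensions. Here $\sqrt\chi=m^{1/p}$. With constants depending only on $p$,

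$$c_p\,\frac{N^{1-1/p}\sqrt\chi}{\log(2m)}\le\mathcal C(\Sigma,\kappa,\varepsilon)\le C_p\,N^{1-1/p}\sqrt\chi\,\log(2m\kappa).\tag{13}$$

The upper bound is Remark 4.1(i). For the lower bound, put $h=(N/m)^{1/p}$ and $k=\lfloor1/h\rfloor$. Let $\Gamma=\{(lh)^2:1\le l\le k\}$, and let $\Theta$ consist of $N$ copies of $\Gamma$. Then $\Theta\subset[s_1,s_m]$ and $\#\Theta=Nk\le m$.

An interval containing $(lh)^2$ and $(l'h)^2$, with $l\le l'$, contains every $s_j$ with $Nl^p\le j\le Nl'^p$. There are at least $N(l'-l)-1$ such indices, so (7) holds. Direct computation gives

$$|\ell_{(lh)^2}|=\frac{2(k!)^2}{(k-l)!\,(k+l)!}\le2,$$

so $\Lambda(\Gamma)\le2m$. Also $\nu(\Sigma)\ge1/(pm)$. By Lemma 2.2(iii), Proposition 3.2 applies with $\omega=2m/\nu(\Sigma)$ and gives $Nk\le C_pD_N(\Sigma)\log(2m)$. Since $Nk\ge\frac12N^{1-1/p}\sqrt\chi$, Theorem 5.1 proves the lower bound in (13).

Thus, up to logarithmic factors, the optimal exponent of $\kappa$ in this range is $(p-1)/(2p)$. For $p=2$, the complexity is of order $\kappa^{1/4}\sqrt{\chi\ln(1/\varepsilon)}$.

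**Example 6.2 (Repeated eigenvalues).** If every eigenvalue has multiplicity at least $N$, each $\Gamma_i$ in (2) can contain all the distinct values. Then $D_N(\Sigma)=Nd(\Sigma)$, and the familiar product of an outer and an inner iteration count is necessary.

This covers the spectra of consensus constraints with local dimension $n_0\ge N$. For a ring of $p\ge4$ agents, as in the first experiment of [1], take $A=(I-H)\otimes I_{n_0}$, where $H$ gives weight $1/2$ to each agent and $1/4$ to each neighbor. The distinct positive eigenvalues are $\sin^4(\pi j/p)$ for $1\le j\le p/2$. Hence $\sqrt\chi\ge p^2/\pi^2$, while $d(\Sigma)\le p/2$ and $\nu(\Sigma)\ge1-\cos(\pi/p)\ge2/p^2$.

By Remark 4.1(iii), Algorithm 2 uses $O(Np\log(pn_0\kappa))$ products, whereas the bound $N\sqrt\chi$ has order $Np^2$. Algorithm 2 computes global inner products, so this count is not a count of local communication rounds.

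## 7 Conclusions

We have determined, up to a logarithmic factor, how many products deterministic methods need to solve Problem (1) to high accuracy for each spectrum of $AA^\top$. The answer is the packing quantity $D_N(\Sigma)$ with $N=\lceil\sqrt\kappa\ln(1/\varepsilon)\rceil$. Disjoint parts of the spectrum on which CG is slow can be joined into a hard optimization problem. Conversely, a long run of recycled CG forces such parts to exist.

Three questions remain open. We do not know whether the logarithmic factor, and in particular its dependence on the gap, can be removed. Our lower bound does not cover randomized methods. Finally, after $t$ enlargements the algorithm stores $O(t(n+m))$ numbers, and it would be useful to know how much of the gain survives with limited memory and finite precision.

## Appendix

*Proof of Lemma 2.3.* Write $\Gamma=\{\gamma_1,\dots,\gamma_k\}$ and $\Delta=\operatorname{diag}(0,\gamma_1,\dots,\gamma_k)$. Define $a,a'\in\mathbb R^{k+1}$ by

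$$a_0=a_0'=1,\qquad a_j=|\ell_{\gamma_j}|^{1/2},\qquad a_j'=-\operatorname{sign}(\ell_{\gamma_j})\,a_j.$$

Then $\|a\|^2=\|a'\|^2=1+\Lambda(\Gamma)$. For $\deg p<k$,

$$\langle a',p(\Delta)a\rangle=p(0)-\sum_j\ell_{\gamma_j}p(\gamma_j)=0.$$

The entries of $a$ are nonzero and the eigenvalues of $\Delta$ are distinct, so $a,\Delta a,\dots,\Delta^ka$ are linearly independent. Orthonormalize them to obtain $e_0,\dots,e_k$. Then $e_0=a/\|a\|$, and the preceding identity allows us to choose $e_k=a'/\|a'\|$.

In this basis, $\Delta$ is represented by a positive semidefinite tridiagonal matrix $J$ of rank $k$. The unit kernel vector $(1,0,\dots,0)$ of $\Delta$ has first and last coordinates $(1+\Lambda(\Gamma))^{-1/2}$ in the new basis. Rescaling gives a vector $v$ spanning $\ker J$ with $v_0=v_k=1$ and $\|v\|^2=1+\Lambda(\Gamma)$.

Since $v_k\ne0$, the leading $k\times k$ block of $J$ is positive definite. Cholesky factorization therefore runs for $k$ steps, and the last pivot vanishes because $J$ is singular. This gives $J=G^\top G$ with $G$ upper bidiagonal of size $k\times(k+1)$. Finally, $\ker G=\ker J$, and the spectrum of $GG^\top$ is the nonzero spectrum of $J$, which is $\Gamma$. ∎
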